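\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbf{R}}

\title{A short proof of $L_1$ consistency for the maximal spacing histogram:
five sample points and a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives an elementary proof of the theorem of Jain and Murthy that the
histogram underlying their dependence index MIDI is strongly $L_1$ consistent.
The grid of that histogram is determined by five observations. Once these are
fixed, the number of other observations in a union of cells is binomial, and a
union bound controls the sampling error. No Vapnik--Chervonenkis theory, general
theorem on data-dependent partitions or limit law for spacings is needed.

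The proof applies to every density for which the bin lengths tend to zero. This
is verified under a condition weaker than those of the original proof. An example
shows that some such condition is necessary and that its exponent is sharp.
\end{abstract}

\section{Introduction}

Dependence between two variables is often measured by drawing a grid over the
sample and computing the mutual information of the cell frequencies. The grid is
usually chosen from the same sample. The cell counts then need not be binomial,
and this is the main obstacle to proving that the histogram is consistent.

\subsection{The maximal spacing histogram and its consistency}

\citet{JM} define the Mutual Information based Dependence Index (MIDI) from a
histogram of this kind. Along one axis the bin length is $n^c$ times the largest
gap in the data, where $0<c<1$. Along the other there are $\log_{10}n$ equal bins.
Their main result, Theorem~1 of their paper, is that the $L_1$ error of this
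histogram tends to zero almost surely. They assume a continuous density on a
regular compact set. To make the bins shrink they also assume, in their Lemmas~3
and~4, that the first coordinate is uniform or satisfies conditions of
\citet{Deh84}. In both cases its density is bounded away from zero on the interval
that supports it.

Here that theorem is proved directly, for every $c\in(0,1)$ and under weaker
assumptions. The idea is to count the choices of the five observations that define
the grid, instead of the ways in which grids can split a sample.

Section~\ref{survey} reviews earlier work and the sources of the ideas used.
Section~\ref{grid} defines the estimate, and Section~\ref{cons} contains the whole
proof. Section~\ref{results} examines the assumptions and compares the two proofs,
and Section~\ref{conc} concludes. The binomial tail bound that we use is recalled
in the appendix.

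\section{Literature survey}
\label{survey}

\subsection{Existing proofs of consistency for histograms}

The $L_1$ theory of histograms with non-random cells is presented by \citet{DG}.
\citet{CZ} and \citet{ZKC} proved almost sure convergence for data-based intervals
and rectangles. \citet{LN} allowed cells of any shape, provided that the cells
shrink, their number is sublinear and a growth function of the family of
partitions is subexponential. Their proof applies the Vapnik--Chervonenkis
inequality to unions of cells.

\citet{JM} verify these three conditions. They bound the growth function through
entropy estimates for binomial coefficients, and obtain shrinking cells from
strong limit laws for maximal spacings. Theirs is the only earlier proof for this
estimate that we know of.

We keep three standard devices from this literature: passing to unions of cells,
approximating the density by a continuous function, and the identity
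$\int|f-g|=2\int(f-g)^+$ for densities \citep{Sch}. Lemma~\ref{gap} below is the
familiar empty interval bound for a spacing.

\subsection{Sample compression}

Taking a union bound over the few observations from which a set can be rebuilt is
the sample compression argument of \citet{LW}, developed further by \citet{GHS}.
It has been used to prove consistency of nearest neighbour classifiers by
\citet[Chapter~19]{DGL} and \citet{KSW}. \citet{Ash} use a related notion to
construct density estimators. Lemma~\ref{five} is an instance of this argument and
is proved in full. The contribution of this article is to observe that the
argument applies to the maximal spacing histogram, where it replaces the general
theory.

\section{Proposed proof of consistency}

\subsection{Bin lengths and the density estimate}
\label{grid}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ with law $\mu$ and density $f$ on
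$\R^2$. Write $\mu_n$ for the empirical measure of the first $n\ge2$ observations
and $\|\cdot\|$ for the $L_1$ norm. We discard the null event that there are ties
in either coordinate. Fix $0<c<1$ and put $d_n=\lceil\log_{10}n\rceil$.

The grid is built from five numbers, each a coordinate of an observation. They are
$a=\min_i X_i$, the endpoints $u<v$ of a largest gap between consecutive values of
$X_1,\dots,X_n$, and $b=\min_i Y_i$, $b'=\max_i Y_i$. The bin lengths are
\[
 h_n=n^c(v-u),\qquad w_n=(b'-b)/d_n .
\]
The lines $x=a+ih_n$ and $y=b+jw_n$, for integers $i,j$, cut the plane into cells.
Each cell contains its left and lower edges, except that the line $y=b'$ belongs
to the row beneath it. The estimate $f_n$ equals $\mu_n(C)/\mathrm{area}(C)$ on
each cell $C$.

Put $p_n=\lceil n^{1-c}\rceil$. The range of the $X_i$ is at most
$(n-1)(v-u)<p_nh_n$. Hence the sample lies in the \emph{block} of $p_n$ columns
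and $d_n$ rows with lower left corner $(a,b)$. The block has $m_n=p_nd_n=o(n)$
cells.

\subsection{$L_1$ consistency of the density estimate}
\label{cons}

The first lemma controls the sampling error
\[
 D_n=\max\{\mu_n(U)-\mu(U):\ U\text{ is a union of cells of the block}\},
\]
where the empty union is allowed.

\begin{lemma}
\label{five}
For every density $f$, $D_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $n>5$ and $\varepsilon>0$. Take a list $I=(i_1,\dots,i_5)\in\{1,\dots,n\}^5$
and a subset $S$ of the $m_n$ positions in the block. Draw the grid with
$(X_{i_1},X_{i_2},X_{i_3},Y_{i_4},Y_{i_5})$ in place of $(a,u,v,b,b')$, and let
$U_{I,S}$ be the union of its cells in the positions $S$. If either bin length is
not positive, let $U_{I,S}$ be empty. Every $U$ in the definition of $D_n$ is one
of these $n^52^{m_n}$ sets.

Fix a non-random pair $(I,S)$, and condition on five observations that include
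those listed in $I$. Then $U=U_{I,S}$ is fixed, and the number $N$ of other
observations in $U$ is binomial with parameters $n-5$ and $\mu(U)$. Since
$n\mu_n(U)\le N+5$, the inequality $\mu_n(U)-\mu(U)>\varepsilon+5/n$ forces $N$ to
exceed its mean by $n\varepsilon$. By Hoeffding's inequality
(Theorem~\ref{hoeff}), this has probability at most $e^{-2n\varepsilon^2}$.
Summing over $(I,S)$ gives
\[
 P(D_n>\varepsilon+5/n)\le n^5\,2^{m_n}e^{-2n\varepsilon^2}.
\]
This is summable because $m_n=o(n)$, and the Borel--Cantelli lemma applies.
\end{proof}

The second lemma shows that the bins shrink. Its hypothesis is the following.
\begin{itemize}
\item[(A)] $X$ takes its values in a bounded interval $K$, and there are $\beta>0$
and $1\le k<1/c$ such that $P(X\in J)\ge\beta|J|^k$ for every interval
$J\subset K$.
\end{itemize}
A density bounded away from zero on $K$ satisfies (A) with $k=1$, for every
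$c\in(0,1)$.

\begin{lemma}
\label{gap}
Under \textup{(A)}, $h_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ and $t=\varepsilon n^{-c}$. If $h_n>\varepsilon$, then for some
$i$ the interval $(X_i,X_i+t]$ lies in $K$ and contains none of the other $n-1$
values. Conditioning on $X_i$ and summing over $i$ gives
\[
 P(h_n>\varepsilon)\le n\exp\{-(n-1)\beta\varepsilon^kn^{-ck}\}.
\]
This is summable because $ck<1$, and the Borel--Cantelli lemma applies again.
\end{proof}

The consistency theorem now follows from the two lemmas.

\begin{theorem}
\label{main}
If $Y$ is bounded and \textup{(A)} holds, then $\|f_n-f\|\to0$ almost surely. More
generally, for any density $f$, $\|f_n-f\|\to0$ almost surely on the event
$\{h_n\to0,\ w_n\to0\}$.
\end{theorem}

\begin{proof}
If $Y$ is bounded then $w_n\to0$. So by Lemma~\ref{gap} it is enough to prove the
second statement. By Lemma~\ref{five} we may fix an outcome for which $h_n$, $w_n$
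and $D_n$ all tend to zero.

Let $\varphi\ge0$ be continuous with compact support, and let $s_n$ equal
$\inf_C\varphi$ on each cell $C$. Then $0\le s_n\le\varphi$ and $s_n\to\varphi$
pointwise, so $\|s_n-\varphi\|\to0$ by dominated convergence. The set
$U=\{f_n>s_n\}$ is a union of cells of the block, since $f_n$ vanishes outside the
block. As $f_n$ and $f$ both integrate to one,
\begin{align*}
 \tfrac12\|f_n-f\|=\int(f_n-f)^+
 &\le\int_U(f_n-s_n)+\int(s_n-f)^+\\
 &=\mu_n(U)-\mu(U)+\int_U(f-s_n)+\int(s_n-f)^+\\
 &\le D_n+\|f-s_n\|.
\end{align*}
Hence $\limsup_n\|f_n-f\|\le2\|f-\varphi\|$. The right side can be made arbitrarily
small, because continuous functions with compact support are dense in $L_1$.
\end{proof}

\section{Results on the scope of the theorem}
\label{results}

Nothing in this section is needed for the proof above.

\subsection{Distributions and conventions covered}

In the setting of \citet{JM} the support of $f$ is compact, so $Y$ is bounded.
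Their Lemma~3 takes $X$ to be uniform. Their Lemma~4 takes the density of $X$ to be
continuous on a bounded interval, with a unique positive interior minimum near
which it grows like a power. In both cases (A) holds with $k=1$, so
Theorem~\ref{main} contains their theorem. It needs neither continuity of $f$, nor
regularity of its planar support, nor any condition on the shape of the minimum.

Some marginal densities that vanish are covered too. Let $f$ be uniform on a convex
body. The density of $X$ is then concave on $K$, hence at least a positive multiple
of the distance to the nearer end of $K$. Thus (A) holds with $k=2$ whenever
$c<1/2$. This includes the value $c=0.1$ used in their experiments.

The conventions of Section~\ref{grid} do not affect the result. One may round
$\log_{10}n$ down instead of up. Rescaling the axes, for $f_n$ and $f$ together,
preserves the $L_1$ distance. If the last occupied column is cut off at
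$\max_iX_i$, intersect $U_{I,S}$ with $\{x\le X_{i_6}\}$ for a sixth index $i_6$,
and replace $5$ by $6$ in the proof of Lemma~\ref{five}. The second histogram used
by MIDI is covered by exchanging $X$ and $Y$ throughout.

\subsection{Sharpness of the condition on the marginal}

Continuity of $f$ and regularity of its support do not by themselves give
consistency. The additional assumption in the lemmas of Jain and Murthy must
therefore be read as part of their theorem. The reason is that the largest gap can
be produced by the extreme observations when the density vanishes at an endpoint, a
phenomenon studied by \citet{Deh86}.

\begin{proposition}
\label{sharp}
Let $0<c<1$ and $k\ge1/c$. Let $g$ be the density proportional to $(x(1-x))^{k-1}$
on $[0,1]$ and zero elsewhere, and put $f(x,y)=g(x)g(y)$. Then $f$ is continuous on
$\R^2$, has support $[0,1]^2$, and satisfies all of \textup{(A)} except $k<1/c$.
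However, $\|f_n-f\|$ does not tend to zero even in probability.
\end{proposition}

\begin{proof}
Continuity holds because $k>1$. The distribution function $G$ of $g$ satisfies
$G(t)\sim\kappa t^k$ as $t\downarrow0$, for some $\kappa>0$. Since $g$ is symmetric
and unimodal, a subinterval of $[0,1]$ of length $t$ has probability at least
$G(t)$, which is at least $\beta t^k$ for a suitable $\beta>0$.

Put $t_n=n^{-1/k}$. Let $E_n$ be the event that one of $X_1,\dots,X_n$ is at most
$t_n$ and all the others exceed $2t_n$. Then
\[
 P(E_n)=nG(t_n)\bigl(1-G(2t_n)\bigr)^{n-1}\longrightarrow\kappa e^{-2^k\kappa}>0 .
\]
On $E_n$ we have $a\le t_n$ and $h_n>n^{c-1/k}\ge1$, so the whole sample lies in
the first column. Once $t_n<1/6$, the estimate $f_n$ therefore gives the strip
$V_2=[\frac13,\frac12)\times\R$ no more mass than the strip
$V_1=[\frac16,\frac13)\times\R$. Hence $\|f_n-f\|\ge\mu(V_2)-\mu(V_1)$ on $E_n$.
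This is a positive constant, since $g$ is strictly increasing on $[0,\frac12]$.
\end{proof}

\subsection{Comparison with the existing proof}

Both proofs begin by noting that the sample lies in $o(n)$ cells. The existing
proof then needs a bound on the growth function, the theorem of \citet{LN} with the
Vapnik--Chervonenkis inequality behind it, and strong limit laws for uniform and
non-uniform spacings. Here the growth function and the Vapnik--Chervonenkis
inequality are replaced by the factor $n^5$ in Lemma~\ref{five}. The limit laws are
replaced by the single inequality in Lemma~\ref{gap}. The approximation step, which
the existing proof leaves inside the cited theorem, is written out in the proof of
Theorem~\ref{main}. Beyond basic measure theory and the Borel--Cantelli lemma, the
only tool is the binomial tail bound.

\section{Conclusion and future work}
\label{conc}

The maximal spacing histogram is consistent whenever its cells shrink, because its
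grid depends on five observations and the sample lies in $o(n)$ of its cells. For
bounded $Y$ the cells shrink under (A), and the restriction $k<1/c$ there cannot be
relaxed.

Like the original theorem, Theorem~\ref{main} concerns the density estimate. The
index MIDI is a ratio of a mutual information and an entropy computed on ever finer
grids. Its limit calls for a separate analysis, which is not attempted here.

\appendix
\section{Appendix: the binomial tail bound}

The following inequality is due to \citet{Hoe}. Its standard proof is included for
completeness.

\begin{theorem}
\label{hoeff}
If $N$ is binomial with parameters $\ell\ge1$ and $q\in[0,1]$, then
$P(N-\ell q\ge z)\le e^{-2z^2/\ell}$ for every $z>0$.
\end{theorem}

\begin{proof}
Let $\psi(\theta)=\log(1-q+qe^\theta)-q\theta$. Then $\psi(0)=\psi'(0)=0$ and
$\psi''=r(1-r)\le1/4$, where $r=qe^\theta/(1-q+qe^\theta)$. So
$\psi(\theta)\le\theta^2/8$. For $\theta>0$, Markov's inequality bounds the
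probability by $e^{\ell\psi(\theta)-\theta z}$. Take $\theta=4z/\ell$.
\end{proof}

\end{document}
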